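# Finite Sample Equivalence Classes for Causal Discovery with Temporal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

With unlimited data, causal discovery under tiered background knowledge has a well-defined target, the tiered MPDAG. We ask what the target should be with $n$ observations, when any number of edges may be weak. We answer this for Gaussian models on arbitrary DAGs, under a faithfulness condition that puts no lower bound on edge strengths. The answer rests on a weighted version of the Verma–Pearl theorem. At resolution $\lambda$, the collider status of a triple $a-b-c$ matters exactly when the product of its two edge strengths exceeds both $\lambda$ and the strength of $a-c$. Together with the tiers, these triples determine a partially directed graph that can be computed in polynomial time and need not be an MPDAG. We give an algorithm that recovers this graph at a resolution of order $n^{-1/2}$. Up to constants, no method that controls false arrows can learn more. Finally, we show that the tiered PC algorithm can miss this target: when edges are weak, correct temporal knowledge makes it reverse edges that it would otherwise leave undirected.

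## 1 Introduction

Cohort studies come with a partial time order, and many of the effects they measure are small. The time order, known as *tiered background knowledge*, is well understood when the conditional independencies are known exactly. It then restricts the Markov equivalence class to a subclass represented by a tiered maximally oriented partially directed acyclic graph (MPDAG) [2]. Bang, Witte, Foraita and Didelez [1] study the tiered PC (tPC) algorithm, which estimates this graph, and show by simulation that tiers improve its accuracy.

They also make two observations that the oracle theory cannot explain. With finite data, adding knowledge can make the output less informative. Moreover, none of the graphs estimated in their application is an MPDAG. For instance, one contains *birth weight* $\to$ *BMI* $-$ *insulin resistance*, with non-adjacent endpoints. This raises the question of what the output *should* be. Given the tiers and $n$ observations, which arrows can be learned, and does the tPC algorithm report those?

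The answer is known in special cases. For three variables, Guo and Richardson [4] showed that a collider can be told from a non-collider when the product of two correlations is large compared with $n^{-1/2}$. Evans [5] explained such rates through the local geometry of the models. For polytrees, Lou et al. [6] gave sample sizes for recovering the whole equivalence class in terms of the weakest edge. Zhao [7] treated effect estimation on general graphs, allowing a time order, near distributions with one or two weak edges. Conservative algorithms [8, 9, 10] guard against errors by leaving some triples undecided, but do not come with a matching description of what $n$ observations can decide. To our knowledge, no such description exists for general DAGs with many weak edges of different sizes, with or without tiers. We provide one.

Section 2 introduces weighted graphs and our faithfulness condition. Section 3 characterises equivalence at finite resolution and defines the target graph. Section 4 gives the algorithm, the matching lower bound and the comparison with tPC. Section 5 discusses limitations. All proofs are in the Appendix.

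## 2 Basic Concepts

Let $V$ be a set of $p\ge2$ nodes. We assume causal sufficiency and observe $n$ independent draws from a centred, non-degenerate Gaussian distribution $P$. For distinct $a,c\notin S$, the population and sample partial correlations are $\rho(a,c\mid S)$ and $r(a,c\mid S)$. We write $x\vee y=\max(x,y)$.

### 2.1 Weighted graphs

A *weighted DAG* $(D,s)$ assigns a strength $s_{uv}=s_{vu}\in(0,1]$ to each edge of $D$. We put $s_{uv}=0$ for non-adjacent nodes.

A *walk* is a sequence of successively adjacent nodes, with repetitions allowed. It is *open* given $S$ if the node at each interior position lies in $S$ exactly when that position is a collider. Two nodes are d-connected given $S$ if and only if an open walk joins them [15].

**Definition 1 (Connection strength).** The strength of a walk is the product of its edge strengths, counted with multiplicity. We let $t(a,c\mid S)$ be the largest strength of an open walk from $a$ to $c$ given $S$, or $0$ if there is none.

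The maximum is attained with at most $2p$ edges, because a walk that arrives at a node twice with the same edge mark can be shortened. Related ideas are the use of d-connecting paths to compare dependencies [11], and valuated gaussoids [12], which record orders of magnitude of minors.

### 2.2 Faithfulness with weak edges

**Definition 2 ($K$-faithfulness).** Let $K\ge1$ and $0\le\lambda<1$. The distribution $P$ is *$K$-faithful to $(D,s)$ at resolution $\lambda$* if it is Markov to $D$ and, for all $a,c,S$,
$$K^{-1}\big(t(a,c\mid S)\vee\lambda\big)\;\le\;|\rho(a,c\mid S)|\vee\lambda\;\le\;K\big(t(a,c\mid S)\vee\lambda\big).$$
If no resolution is mentioned, then $\lambda=0$.

The condition becomes weaker as $\lambda$ grows. With all strengths equal to one and $\lambda=0$, it is strong faithfulness [16] with margin $1/K$. In general it allows a dependence to be small because edges are weak, but not because walks cancel. The next result extends the genericity of faithfulness [17] uniformly over all scales.

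**Proposition 1.** *Fix $D$, a compact set of positive error variances, and a random vector $(\xi_e)$, indexed by the edges, that has a density with bounded support. For every $\varepsilon>0$ there is a $K$ with the following property. For all strengths $s$ and all error variances in the set, the linear Gaussian model with coefficients $\xi_es_e$ is $K$-faithful to $(D,s)$ with probability at least $1-\varepsilon$.*

This covers the coefficients simulated in [1], after shrinking each of them by an arbitrary factor.

### 2.3 Tiered background knowledge

A tiered ordering $\tau$ assigns an integer tier to each node. It is *correct* for $D$ if no edge points to an earlier tier. A total order *refines* $\tau$ if it lists earlier tiers first. For partially directed graphs, $G\sqsubseteq H$ means that every adjacency and every arrow of $G$ is present in $H$.

Let $\mathcal P_n(K,\tau)$ consist of all $(D,s,P)$ such that $\tau$ is correct for $D$ and $P$ is $K$-faithful to $(D,s)$ at resolution $n^{-1/2}$. A method with output $\widehat G$ is *$\alpha$-valid* on this class if, for each member, $\widehat G\sqsubseteq D$ with probability at least $1-\alpha$. A valid method may omit edges or leave them undirected, but what it asserts must be true.

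## 3 Finite sample equivalence classes

### 3.1 Equivalence at finite resolution

**Definition 3 (Exposed triple).** A triple $(a,b,c)$ of distinct nodes is *$\lambda$-exposed* if
$$s_{ab}\,s_{bc}>s_{ac}\vee\lambda .$$

**Proposition 2.** *Let $0\le\lambda<1$. Two weighted DAGs $(D,s)$ and $(D',s')$ satisfy*
$$t(a,c\mid S)\vee\lambda=t'(a,c\mid S)\vee\lambda\quad\text{for all }a,c,S$$
*if and only if $s\vee\lambda=s'\vee\lambda$ and they have the same colliders among the $\lambda$-exposed triples.*

With unit strengths the exposed triples are the unshielded ones, and we recover the theorem of Verma and Pearl [3]. In general, an unshielded triple is not exposed if its two edges are jointly too weak. The proposition says that no longer walk and no larger conditioning set can then supply information beyond that in the exposed triples. A shielded triple is exposed if its two edges are strong enough and the shield is weaker than their product.

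### 3.2 Informativeness

**Definition 4 (Tiered graph at resolution $\lambda$).** Let $\tau$ be correct for $D$. Let $\mathcal O_\lambda(D,s,\tau)$ be the set of total orders refining $\tau$ in which, for each $\lambda$-exposed $(a,b,c)$, the node $b$ is last of the three exactly when it is a collider in $D$. The graph $\mathcal G_\lambda(D,s,\tau)$ joins $u$ and $v$ when $s_{uv}>\lambda$. It directs this edge as $u\to v$ when $u$ precedes $v$ in every order in $\mathcal O_\lambda(D,s,\tau)$.

Some topological order of $D$ belongs to $\mathcal O_\lambda$, so $\mathcal G_\lambda\sqsubseteq D$. Lowering $\lambda$, or passing to a finer correct $\tau$, can only add adjacencies and arrows. With unit strengths, $\mathcal G_\lambda$ is the tiered MPDAG.

**Example 1.** Let $a\to b\leftarrow c$ have strengths $\epsilon<1$, and attach a chain $b\to d_1\to\dots\to d_k$ with unit strengths. This DAG is alone in its Markov equivalence class, so tiers add nothing in the oracle setting.

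Now let $\epsilon^2\le\lambda<\epsilon$. Every unshielded triple except $(a,b,c)$ is exposed. Without tiers, the order $d_k,\dots,d_1,b,a,c$ is allowed, so every edge of $\mathcal G_\lambda$ is undirected. If $a$ and $c$ are known to come first, every edge is directed. $\circ$

This is the largest possible gain for learning a whole equivalence class. Let $s_*$ be the smallest edge strength. For $\lambda<s_*^2$, all unshielded triples are exposed and no tiers are needed. For $\lambda\ge s_*$, an edge is missing whatever the tiers. Section 4 shows that $n$ corresponds to $\lambda^{-2}$. Thus tiers can reduce the order of the required sample size from $s_*^{-4}$ to $s_*^{-2}$, and no further.

**Example 2.** Let $a\to b\to c$ have strengths $\epsilon$, with $\tau(a)<\tau(b)=\tau(c)$ and $\epsilon^2\le\lambda<\epsilon$. Then $\mathcal G_\lambda$ is $a\to b-c$. The pattern seen in the application of [1] can therefore be the best possible output. $\circ$

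Tiered MPDAGs are chain graphs with chordal components [2]. At finite resolution, only the consequences of acyclicity remain.

**Proposition 3.** *A partially directed graph is the subgraph induced on a tier of some $\mathcal G_\lambda(D,s,\tau)$ if and only if it has no directed cycle and no undirected edge joining the two ends of a directed path.*

The graph is nevertheless easy to compute, by adapting the sink elimination of Dor and Tarsi [14]. Suppose that some triples are labelled *collider* or *non-collider*. Call $x\in W$ *removable* from $W\subseteq V$ if both of the following hold:

- $x$ lies in the latest tier that meets $W$.
- For every labelled triple inside $W$ that contains $x$, the node $x$ is the middle node exactly when the label is collider.

Starting from $W=V$, delete removable nodes other than $v$, one at a time, for as long as possible. Call the remaining set $A(v)$.

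**Proposition 4.** *Suppose some order refining $\tau$ agrees with all labels. Then $u\ne v$ precedes $v$ in every such order if and only if $u\in A(v)$.*

Labelling the exposed triples therefore gives $\mathcal G_\lambda$ in time polynomial in $p$.

## 4 The tiered ratio algorithm

A set $S\subseteq V\setminus\{a,c\}$ is *admissible* for $a,c$ if it contains all other nodes from tiers before $\tau(a)\vee\tau(c)$, and none from later tiers. Given $K$ and $\alpha$, put
$$L=2K,\qquad \lambda_n=\frac{4\big(\sqrt p+\sqrt{2\log(2/\alpha)}\big)}{\sqrt n}.$$

**The tiered ratio algorithm**

- **(I)** For each pair $a,c$ and each admissible $S$, compute $y(a,c\mid S)=|r(a,c\mid S)|\vee\lambda_n$.
- **(II)** Join $a$ and $c$ if $\min_S y(a,c\mid S)>L\lambda_n$.
- **(III)** For each triple $(a,b,c)$ with $\tau(b)=\tau(a)\vee\tau(c)$, let $m^+$ and $m^-$ be the minima of $y(a,c\mid S)$ over admissible sets with and without $b$. Label the triple collider if $m^+>L^2m^-$, and non-collider if $m^->L^2m^+$. Otherwise leave it unlabelled.
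- **(IV)** Orient $u-v$ as $u\to v$ if $u\in A(v)$ and $v\notin A(u)$.

Phase (III) is a quantitative form of the rules in [8, 19]. Like tPC, the algorithm never conditions on the future. It uses at most $p^22^w$ partial correlations, where $w$ is the size of the largest tier.

### 4.1 Soundness and completeness

**Proposition 5.** *Let $\lambda_n<1$, $(D,s,P)\in\mathcal P_n(K,\tau)$ and $M=16K^4$. With probability at least $1-\alpha$, the output satisfies*
$$\mathcal G_{\lambda_n}(D,s/M,\tau)\;\sqsubseteq\;\widehat G\;\sqsubseteq\;\mathcal G_{\lambda_n}(D,s,\tau).$$
*In particular, the algorithm is $\alpha$-valid on $\mathcal P_n(K,\tau)$.*

### 4.2 Optimality

The lower bound applies to every method, including score-based methods and those that condition on the future.

**Proposition 6.** *Let $P$ be $K$-faithful to $(D,s)$, let $\tau$ be correct for $D$, and put $\lambda=\delta/(pK\sqrt n)$ with $0<\delta\le1/2$. For $\sigma\in\mathcal O_\lambda(D,s,\tau)$, let $D_\sigma$ be the skeleton of $\mathcal G_\lambda(D,s,\tau)$ oriented along $\sigma$. Then there is a member $(D_\sigma,s',P')$ of $\mathcal P_n(2K,\tau)$ with*
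$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\delta .$$
*Consequently, under $P$, a method that is $\alpha$-valid on $\mathcal P_n(2K,\tau)$ reports any given adjacency or arrow outside $\mathcal G_\lambda(D,s,\tau)$ with probability at most $\alpha+\delta$.*

When the strengths are powers of $n$, the two bounds meet exactly.

**Corollary 1.** *Fix $D$, a correct $\tau$, and exponents $\gamma_e\ge0$ such that no exponent and no sum of two exponents equals $1/2$. Put $\gamma_{ac}=\infty$ for non-adjacent pairs. Let $P_n$ be $K$-faithful to $D$ with strengths $s_e=n^{-\gamma_e}$. For large $n$, the graph $\mathcal G=\mathcal G_{n^{-1/2}}(D,s,\tau)$ does not depend on $n$. Its edges are those with $\gamma_e<1/2$, and the exposed triples are those with*
$$\gamma_{ab}+\gamma_{bc}<\min(\gamma_{ac},1/2).$$
*For large $n$, the tiered ratio algorithm run with constant $2K$ is $\alpha$-valid on $\mathcal P_n(2K,\tau)$ and returns exactly $\mathcal G$ with probability at least $1-\alpha$. Any method that is $\alpha$-valid on this class reports a given further adjacency or arrow with probability at most $\alpha+o(1)$.*

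For arbitrary strengths, the algorithm is optimal arrow by arrow, up to constants.

**Corollary 2.** *For $0<\delta\le1/2$ there are $K'$ and $C$, depending only on $p,K,\alpha,\delta$, with the following property. Let $P$ be $K$-faithful to $(D,s)$ and let $\tau$ be correct. Suppose that a method that is $\alpha$-valid on $\mathcal P_n(K',\tau)$ reports $u\to v$ from $n$ observations of $P$ with probability above $\alpha+\delta$. Then the tiered ratio algorithm reports $u\to v$ from any $N\ge Cn$ observations with probability at least $1-\alpha$.*

### 4.3 Comparison with the tPC algorithm

We consider the tLMPC-stable version of tPC, as specified in Algorithms 1–5 of [1]. With a single tier it is the LMPC-stable algorithm [20].

Let $J(x)$ be the set of nodes adjacent to $x$ in the estimated skeleton whose tier is at most $\tau(x)$. For an unshielded triple $a-b-c$ with $\tau(b)=\tau(a)\vee\tau(c)$, the algorithm tests $a$ against $c$ given each set contained in $J(a)$ or in $J(c)$. Every set for which independence is accepted casts a vote: for a collider if it omits $b$, and against otherwise. A majority for a collider gives $a\to b\leftarrow c$. A tie leaves the triple ambiguous.

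**Proposition 7.** *Fix $D$, a correct $\tau$, error variances, non-zero numbers $\xi_e$, and $1/4<\gamma<1/2$. Let the edge coefficients be $\xi_en^{-\gamma}$, and use Fisher's $z$-test at level $\alpha$. Let $m$ be the number of non-adjacent pairs. With probability at least $1-m\alpha-o(1)$, both statements below hold.*

1. *Without tiers, the algorithm returns the true skeleton with no arrows. Orienting its cross-tier edges afterwards gives exactly $\mathcal G_{n^{-1/2}}(D,s,\tau)$, where all $s_e=n^{-\gamma}$.*
2. *With tiers, the algorithm puts an arrowhead at $b$ on the edge $b-c$ whenever the skeleton has a path $z-a-b-c$ with $\tau(z)\le\tau(a)<\tau(b)=\tau(c)$ and with neither $z$ nor $a$ adjacent to $c$. It does so whatever the true direction of the edge.*

**Example 3.** Let $D$ be $z\to a\to b\to c$ with tiers $\{z,a\}$ and $\{b,c\}$. With probability at least $1-3\alpha-o(1)$, tPC returns
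$$z-a\to b\leftarrow c.$$
The last edge is reversed, and no conflict or ambiguity is flagged. No cancellation is involved, and the tiers are correct. $\circ$

**Example 4.** Consider a cohort in which each variable depends on its own previous measurement, and there are no other edges between waves. Take the waves as tiers. From the third wave on, the two previous measurements of $b$ can serve as $z$ and $a$, and likewise for $c$. In the setting of Proposition 7, every edge within these waves becomes bidirected. Without tiers there are no conflicts. $\circ$

The cause is that $b\notin J(a)$ when $a$ is in an earlier tier, so the sets from that side can only vote for a collider. Bounding the tiers of both sets by $\tau(a)\vee\tau(c)$, as temporal PC does for its separating sets [21], restores the tie in this setting.

## 5 Discussion

We have described what tiered background knowledge and $n$ observations jointly reveal about a Gaussian DAG. The target graph becomes more informative with more data and with finer tiers, and it is generally not an MPDAG. Completing such an output to an MPDAG may add arrows that the data cannot support.

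Proposition 7 is consistent with the oracle soundness of tPC and with the average gains reported in [1]. It identifies a regime of weak effects in which the majority rule needs to be changed.

Our results have limitations. The algorithm needs an upper bound on $K$, and $K$ can be very large for large graphs, as is known for strong faithfulness [18]. Arrows obtained from shielded triples rest on $K$-faithfulness, and not on Markov equivalence alone. The constants in Corollary 2 grow exponentially with $p$. Our thresholds are chosen for the proofs, and we have not assessed them by simulation. Extending Proposition 2 to latent confounding would require a weighted treatment of discriminating paths, which we leave open.

## References

[1] C. W. Bang, J. Witte, R. Foraita, V. Didelez. Improving finite sample performance of causal discovery by exploiting temporal structure. arXiv:2406.19503, 2024.

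[2] C. W. Bang, V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*, 2023.

[3] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[4] F. R. Guo, T. S. Richardson. On testing marginal versus conditional independence. *Biometrika*, 2020.

[5] R. J. Evans. Model selection and local geometry. *Annals of Statistics*, 2020.

[6] X. Lou, Y. Hu, X. Li. Learning linear polytree structural equation models. arXiv:2107.10955.

[7] R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.

[8] J. Ramsey, J. Zhang, P. Spirtes. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

[9] P. Spirtes, J. Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statistical Science*, 2014.

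[10] E. Jahn, V. Chandrasekaran, F. Eberhardt, L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

[11] S. Chaudhuri, T. S. Richardson. Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. *UAI*, 2003.

[12] T. Boege, A. D'Alì, T. Kahle, B. Sturmfels. The geometry of gaussoids. *Foundations of Computational Mathematics*, 2019.

[13] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[14] D. Dor, M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA, 1992.

[15] R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.

[16] M. Kalisch, P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.

[17] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

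[18] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

[19] T. Claassen, T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

[20] D. Colombo, M. H. Maathuis. Order-independent constraint-based causal structure learning. *JMLR*, 2014.

[21] A. H. Petersen, M. Osler, C. T. Ekstrøm. Data-driven model building for life-course epidemiology. *American Journal of Epidemiology*, 2021.

[22] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Fix $a,c,S$ and put $U=V\setminus S$. Let $B_{uv}$ be the coefficient of $u\to v$, and let $\Omega$ be the diagonal matrix of error variances. The conditional covariance on $U$ given $S$ is $H^{-1}$, where
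$$H=\Gamma^{-1}+B_{US}\Omega_S^{-1}B_{US}^\top,\qquad \Gamma=(I-B_{UU})^{-\top}\Omega_U(I-B_{UU})^{-1}.$$
The entries of $\Gamma$ are sums over walks in $U$ without colliders. As a formal power series in the edge coefficients,
$$H^{-1}=\sum_{j\ge0}(-1)^j\,\Gamma\big(B_{US}\Omega_S^{-1}B_{US}^\top\Gamma\big)^j .$$
Hence $(H^{-1})_{ac}$ is a sum over open walks. A walk with $j$ colliders contributes the product of its edge coefficients, which we call a *walk monomial*, times $(-1)^j$ and a positive continuous function of $\Omega$.

The monomial determines $j$, because $2j$ is its number of factors incident to $S$. So equal monomials never cancel, and the monomials of the series are exactly the walk monomials. If there is no open walk, then $\rho=t=0$. Assume from now on that there is one.

Write $(H^{-1})_{ac}=F/\det H$, where $F$ is a polynomial in the edge coefficients. The parameters range over a bounded set with variances bounded away from zero. Therefore $\rho(a,c\mid S)$ equals $F$ times a factor between two positive constants.

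Since $F$ is $\det H$ times the series, each of its monomials is divisible by a walk monomial. Its value at $s$ is thus at most $t=t(a,c\mid S)$. As all strengths are at most one, the value $t$ is attained by a walk monomial that is minimal under divisibility. The coefficient of this monomial in $F$ is its coefficient in the series times the non-zero constant term of $\det H$. Only finitely many monomials can occur in $F$, so this coefficient is bounded away from zero, uniformly in $s$ and $\Omega$.

It follows that $f(\xi)=F((\xi_es_e)_e)/t$ belongs to a compact set of non-zero polynomials of bounded degree, and this set does not depend on $s$ or $\Omega$. These polynomials are uniformly bounded on the support of $\xi$. Moreover,
$$\sup_f\Pr(|f(\xi)|\le\eta)\to0\quad\text{as }\eta\to0.$$
Otherwise a convergent subsequence would give a non-zero polynomial that vanishes with positive probability, which is impossible because $\xi$ has a density. A union bound over $a,c,S$ completes the proof. $\square$

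### A.2 Proof of Proposition 2

Put $q=s\vee\lambda$. A triple is exposed exactly when $q_{ab}q_{bc}>q_{ac}$. For a total order $\sigma$, let $t_\sigma$ be the connection strength in the *complete* DAG ordered by $\sigma$, with strengths $q$ (zero is allowed).

If $\sigma$ is a topological order of $D$, then
$$t_\sigma=t\vee\lambda. \tag{1}$$
Indeed, a walk that uses a pair with $q=\lambda$ has strength at most $\lambda$, and all other walks are walks of $D$ with unchanged strength. Conversely, open walks of $D$ stay open, and the one-edge walk is always open and has strength at least $\lambda$.

For a pair $a,c$, let $S_\sigma$ consist of the nodes other than $a,c$ that precede the later of the two. Then
$$t_\sigma(a,c\mid S)\ge q_{ac}\ \text{ for all }S,\qquad t_\sigma(a,c\mid S_\sigma)=q_{ac}. \tag{2}$$
The inequality follows from the one-edge walk. For the equality, let $c$ be the later node. An open walk cannot visit a node after $c$, since its latest node would be a collider outside $S_\sigma$. Its last step is therefore some $u\to c$, where $u$ is a non-collider or the starting point. Thus $u\notin S_\sigma$, so $u=a$ and the walk uses the edge $a\to c$.

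**Necessity.** Let $\sigma,\sigma'$ be topological orders of $D,D'$. By (1) and (2), minimising over $S$ gives $q=q'$. If $(a,b,c)$ is exposed, both connection strengths given $S_\sigma$ equal $q_{ac}<q_{ab}q_{bc}$. So the walk $a,b,c$ is open given $S_\sigma$ in neither graph. In both graphs, $b$ is then a collider exactly when $b\notin S_\sigma$.

**Sufficiency.** By (1), it suffices to prove:
$$\text{if }\sigma,\sigma'\text{ have the same colliders among exposed triples, then }t_\sigma=t_{\sigma'}. \tag{3}$$
We use a weighted analogue of covered edge reversals [13].

*Step 1: reduction to one swap.* Set aside the longest common final segment of the two orders. Let $x$ be the last remaining node of $\sigma'$. In $\sigma$, move $x$ to that position by swaps of consecutive nodes.

A triple that meets the final segment, or omits $x$, keeps its last node. In any other triple, the last node at each stage is either $x$, as in $\sigma'$, or its last node in $\sigma$. Hence all intermediate orders agree on exposed triples. Repeating this lengthens the common final segment until the orders coincide.

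*Step 2: one swap.* Let $x$ immediately precede $y$ in $\sigma$, and let $\sigma'$ swap them. For any earlier node $u$, both $(u,x,y)$ and $(u,y,x)$ change collider status. Neither is exposed, so
$$q_{uy}\ge q_{ux}q_{xy},\qquad q_{ux}\ge q_{uy}q_{xy}. \tag{4}$$

Take a walk that is open given $S$ under $\sigma$. A *run* is a maximal stretch of at least two consecutive positions in $\{x,y\}$. A side of a run is *incoming* if the walk has an edge there from a node earlier than $x$ and $y$. Otherwise the side is *outgoing*: either the walk ends there, or it has an edge to a later node. We modify each run as follows.

- **$x\in S$.** There are no runs, since $x$ is not a collider next to the edge $x\to y$.
- **$x,y\notin S$.** The run is $xy$, $yx$ or $yxy$, and its sides at $y$ are outgoing. Keep a two-node run with both sides outgoing, as it has no collider under either order. Replace any other run by the single node $y$, attaching an incoming edge to $y$. This node has an outgoing side, so it is not a collider.
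- **$x\notin S$, $y\in S$.** All sides at $y$ are incoming. If both sides of the run are incoming, replace it by $y$ and attach both edges to $y$, which is then a collider. Otherwise replace it by $x$ and attach any incoming edge to $x$. The outgoing sides were already at $x$, which is not a collider.

The endpoints and the edge marks at all other positions are unchanged. The new walk is therefore open given $S$ under $\sigma'$.

By (4), a reattached edge has at least $q_{xy}$ times its former strength. Each replaced run loses at least as many $x$–$y$ steps as it has reattached edges. Indeed, two edges are reattached only when both sides were at $x$, and then the run had at least two steps. So the strength of the walk does not decrease, and $t_\sigma\le t_{\sigma'}$. Symmetry gives equality. $\square$

### A.3 Proof of Proposition 3

The conditions are necessary because $\mathcal O_\lambda$ is non-empty and precedence is transitive.

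Conversely, let $G$ satisfy them, and choose $\epsilon^2\le\lambda<\epsilon<1$. Place $G$ in the second tier, orient it along any total order that extends its arrows, and give its edges strength $\epsilon$. For each arrow $x\to y$ of $G$, add a first-tier node $u_{xy}$. Give it an edge of strength $1$ into $x$, and edges of strength $\epsilon$ into all nodes other than $y$ that are adjacent to $x$ in $G$.

The tiers fix the collider status of every exposed triple, unless its middle node and an endpoint both lie in the second tier. Such a triple needs an edge of strength $1$ and no shield of strength $\epsilon$. These triples are therefore exactly the non-colliders $(u_{xy},x,y)$, each of which says that $x$ precedes $y$.

The allowed orders of the second tier are thus all extensions of the arrows of $G$. They force $u$ before $v$ exactly when $G$ has a directed path from $u$ to $v$. By assumption, this orients no further edge. $\square$

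### A.4 Proof of Proposition 4

In any order that refines $\tau$ and agrees with the labels, the last node of $A(v)$ is removable from $A(v)$. By the stopping rule, this node is $v$. So all other nodes of $A(v)$ precede $v$.

Conversely, restrict one such order to $A(v)$, and append the deleted nodes in reverse order of deletion. The result refines $\tau$ and agrees with the labels inside $A(v)$. In any other labelled triple, the last node is the one deleted first. It was removable while all three were present, so that label is respected as well. In this order, every node outside $A(v)$ follows $v$. $\square$

### A.5 Proof of Proposition 5

Write $\lambda=\lambda_n$ and $\eta=\lambda/4$.

*Sampling error.* The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+h$ of $\sqrt n$ with probability at least $1-2e^{-h^2/2}$ [22, Theorem II.13]. So, with probability at least $1-\alpha$, the sample second-moment matrix satisfies
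$$(1-\eta)^2\Sigma\preceq\widehat\Sigma\preceq(1+\eta)^2\Sigma .$$
We work on this event.

The inequalities pass to submatrices and Schur complements, and hence to the population and sample covariances $C,\widehat C$ of any pair given any set. Rescale the variables so that $C$ has unit diagonal, and divide $\widehat C$ by $1+\eta^2$. Then $-2\eta C\preceq\widehat C-C\preceq2\eta C$, so corresponding entries differ by at most $2\eta$. With $g=(\widehat C_{11}\widehat C_{22})^{1/2}$, we get
$$|r-\rho|\le|r|\,|1-g|+|\widehat C_{12}-\rho|\le4\eta=\lambda.$$
Thus $|r|\vee\lambda$ and $|\rho|\vee\lambda$ are within a factor two. Since $\lambda\ge n^{-1/2}$, faithfulness puts $y$ within a factor $L$ of $t\vee\lambda$.

Let $q=s\vee\lambda$ and $\sigma\in\mathcal O_\lambda(D,s,\tau)$. By (1) and (3), $t\vee\lambda=t_\sigma$. The set $S_\sigma$ is admissible, and (2) gives
$$y(a,c\mid S_\sigma)\le Lq_{ac},\qquad y(a,c\mid S)\ge q_{ac}/L\ \text{ for all admissible }S. \tag{5}$$

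*Adjacencies.* By (5), phase (II) keeps no pair with $s_{ac}\le\lambda$. It keeps every pair with $s_{ac}>L^2\lambda$, and hence every pair with $s_{ac}/M>\lambda$.

*Labels.* If $b$ is last of $a,b,c$ in $\sigma$, then $b\notin S_\sigma$, and (5) gives $m^-\le L^2m^+$. Otherwise $b\in S_\sigma$, and $m^+\le L^2m^-$. So every label agrees with $\sigma$.

Now let $(a,b,c)$ be $\lambda$-exposed for $s/M$. Since $M=L^4$, we have $s_{ab}s_{bc}>L^4q_{ac}$. If $\tau(b)\ne\tau(a)\vee\tau(c)$, the tiers fix its status. Otherwise, every admissible $S$ that opens the walk $a,b,c$ in $D$ satisfies
$$y(a,c\mid S)\ge s_{ab}s_{bc}/L>L^3q_{ac}\ge L^2\,y(a,c\mid S_\sigma).$$
These are all the sets with $b$ if $b$ is a collider, and all the sets without $b$ otherwise. The triple therefore receives its correct label.

Let $\widehat{\mathcal O}$ be the set of orders that refine $\tau$ and agree with the labels. We have shown
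$$\mathcal O_\lambda(D,s,\tau)\subseteq\widehat{\mathcal O}\subseteq\mathcal O_\lambda(D,s/M,\tau).$$
By Proposition 4, phase (IV) orients exactly the edges on which all orders in $\widehat{\mathcal O}$ agree. Both inclusions of the proposition follow. $\square$

### A.6 Proof of Proposition 6

Let $s'$ equal $s$ on the edges of $D_\sigma$. By (1) and (3), $t'\vee\lambda=t\vee\lambda$. Define
$$P'(x)=\prod_vP(x_v\mid x_{\mathrm{pa}(v)}),$$
with parents taken in $D_\sigma$. This is a centred, non-degenerate Gaussian distribution that is Markov to $D_\sigma$.

By the chain rule, $\mathrm{KL}(P\|P')$ is the sum over $v$ of the conditional mutual information between $v$ and its non-parent predecessors, given its parents. Expanding once more gives one term
$$-\tfrac12\log\big(1-\rho(u,v\mid S)^2\big)$$
for each non-adjacent pair with $u$ before $v$. Here $S$ consists of predecessors of $v$ and contains its parents. Such a set d-separates $u$ and $v$ in $D_\sigma$. Thus $t'=0$, so $t\le\lambda$ and $|\rho|\le K\lambda\le1/2$. Each term is at most $K^2\lambda^2$, and
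$$\mathrm{KL}(P\|P')\le\binom p2K^2\lambda^2\le\frac{\delta^2}{2n}.$$
Pinsker's inequality gives the bound on total variation.

It remains to check faithfulness of $P'$. Let $C,C'$ be the conditional covariances of a pair given a set, under $P$ and $P'$. Marginalising, conditioning, and dropping the non-negative term for the conditional means gives
$$\mathrm{KL}\big(N(0,C)\,\|\,N(0,C')\big)\le\mathrm{KL}(P\|P').$$
The two coordinates of $N(0,C)$ have the same sign with probability $1/2+\arcsin(\rho)/\pi$. By Pinsker's inequality,
$$|\rho-\rho'|\le|\arcsin\rho-\arcsin\rho'|\le\frac{\pi\delta}{2\sqrt n}\le n^{-1/2}.$$
So $|\rho|\vee n^{-1/2}$ and $|\rho'|\vee n^{-1/2}$ are within a factor two. Also $t\vee n^{-1/2}=t'\vee n^{-1/2}$, since $\lambda\le n^{-1/2}$. Hence $(D_\sigma,s',P')\in\mathcal P_n(2K,\tau)$.

An adjacency or arrow outside $\mathcal G_\lambda$ is absent from some $D_\sigma$. A valid method reports it with probability at most $\alpha$ under the corresponding $P'$, and so at most $\alpha+\delta$ under $P$. $\square$

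### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, fix constants $M\ge1$ and $\kappa>0$. For large $n$, the edges and exposed triples of $s/M$ at resolution $\kappa n^{-1/2}$ are those stated. In particular, a triple with $\gamma_{ab}+\gamma_{bc}=\gamma_{ac}$ is not exposed for any $M\ge1$. Both graphs in Proposition 5 and the graph in Proposition 6 therefore equal $\mathcal G$. Since $\delta$ is arbitrary, the claims follow.

For Corollary 2, put $M=16K^4$, $K_1=KM^{2p}$ and $K'=2K_1$. Strongest walks need at most $2p$ edges, so $P$ is $K_1$-faithful to $(D,s/M)$. By Proposition 6, the arrow lies in $\mathcal G_\lambda(D,s/M,\tau)$ for $\lambda=\delta/(pK_1\sqrt n)$. Take
$$C=\Big(4pK_1\big(\sqrt p+\sqrt{2\log(2/\alpha)}\big)/\delta\Big)^2 .$$
For $N\ge Cn$ we have $\lambda_N\le\lambda$. The arrow then lies in $\mathcal G_{\lambda_N}(D,s/M,\tau)$, and Proposition 5 applies. $\square$

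### A.8 Proof of Proposition 7

Expanding the covariance in the coefficients shows that correlations are of exact order $n^{-\gamma}$ for adjacent pairs. For all other pairs they are $O(n^{-2\gamma})=o(n^{-1/2})$. The sample correlation matrix is therefore $I+O_P(n^{-\gamma})$. Expanding a partial correlation around $I$ gives, for all $a,c,S$,
$$r(a,c\mid S)=r(a,c\mid\emptyset)+O_P(n^{-2\gamma}).$$

For an adjacent pair, all tests thus reject with probability tending to one. For a non-adjacent pair, all test statistics equal $\sqrt n\,r(a,c\mid\emptyset)+o_P(1)$, which is asymptotically standard normal. The probability that any of them rejects tends to $\alpha$. Hence, with probability at least $1-m\alpha-o(1)$, each test accepts exactly when its pair is non-adjacent. On this event both algorithms find the skeleton, and every candidate set votes.

Without tiers, $b$ belongs to both $J(a)$ and $J(c)$. Adding or removing $b$ pairs off the votes, so every unshielded triple is tied and no edge is oriented. Since $n^{-2\gamma}<n^{-1/2}<n^{-\gamma}$, the graph $\mathcal G_{n^{-1/2}}$ has the full skeleton and no triple is exposed. Its arrows are exactly the cross-tier edges. This proves the first statement.

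With tiers, consider a path as in the second statement. We have $b\in J(c)$, so the votes of the subsets of $J(c)$ cancel. All remaining sets lie in $J(a)$, which omits $b$, so they vote for a collider. There is at least one such set, namely $\{z\}$. The v-structure phase therefore places an arrowhead at $b$ on $b-c$, and no later step removes an arrowhead. $\square$
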